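# Sharp Thresholds for Joint Support Recovery in a Multiple Sensor System with Uncalibrated Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $S$ sensors, each taking $M$ Gaussian measurements of a signal of length $N$. The signals share a support set of size $K$, and their amplitudes have no upper bound. Every sensor has its own unknown gain and noise variance, and the decoder is not told which sensors are the good ones. We show that $K+1$ measurements per sensor are necessary and sufficient. We then determine which networks can recover the support set. Let $\gamma_1,\dots,\gamma_S$ be the guaranteed signal-to-noise ratios and $y_{st}=\gamma_s\gamma_t/(1+\gamma_s+\gamma_t)$. Suppose that $K$ is fixed, $N\to\infty$, and the average of the $\gamma_s$ tends to zero; individual sensors may be strong. At $M=K+1$, the minimax failure probability drops from one to zero when $\frac1{2S}\sum_{s,t}\sqrt{y_{st}}\arctan\sqrt{y_{st}}$ crosses $\log N$. At $M=K+2$, the summand is $3y_{st}$. For larger fixed $M$, we find the threshold up to a constant factor under a moment condition, and exactly when $\max_s\gamma_s\to0$. In this last regime, for equally good sensors, the lack of calibration costs exactly one measurement per sensor.**

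Keywords–Multiple Sensor System, Compressive Sensing, Support Recovery, Unknown Noise Variance, Per-Sensor Measurements

## I. INTRODUCTION

In a multiple sensor system (MSS), many sensors observe a common source and send compressed measurements to a central unit. The signals have a common support set, which the central unit estimates. Park, Jang and Lee [1] showed that, with enough sensors, the number of per-sensor measurements (PSM) can be as small as $K+1$ in the presence of noise. Park, Yu and Lee [2] extended this result to every noise level.

Their decoder adds the residual energies of all the sensors and compares the sum with its expected value. It therefore relies on a common, known noise variance. Inexpensive sensors differ in gain and in noise, and some may deliver nothing but noise. With $K+1$ measurements, a sensor has only one residual dimension, so its noise variance cannot be estimated consistently. These variances are incidental parameters in the sense of Neyman and Scott [3].

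We ask how much a network of such sensors is worth. Without calibration, the contributions of the sensors do not simply add. When the network is weak on average, its worth is an explicit sum over *pairs* of sensors, divided by the size of the network. For fixed $K$ and $M\in\{K+1,K+2\}$, we prove that this sum gives the exact recovery threshold.

The closest earlier analyses [1], [2], [4], [5] assume a common noise variance. Convex estimators for heterogeneous noise were developed in [6]. We know of no earlier recovery threshold for sensor-specific unknown variances.

We borrow several tools. Testing every subset of a candidate support, and the corresponding converse argument, follow Scarlett and Cevher [7]. Our greedy decoder is a normalized variant of DCS-SOMP [8]. Removing nuisance parameters by invariance is classical [9], and treating unlabeled observations as a mixture is standard in sparse detection [10].

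Section II gives the system model. Section III defines two decoders and bounds their failure events. Section IV contains the main results, and Section V concludes.

## II. SYSTEM MODEL

The central unit receives
$$\mathbf r_s=\mathbf F_s\mathbf x_s+\sigma_s\mathbf z_s,\qquad s=1,\dots,S.\tag{1}$$
All entries of the $M\times N$ matrices $\mathbf F_s$ and of the vectors $\mathbf z_s$ are independent standard Gaussians. The signals $\mathbf x_s$ are deterministic and vanish outside a set $\mathcal I$ of size $K<N$. The decoder knows $K$ and all $(\mathbf r_s,\mathbf F_s)$, but not the numbers $\sigma_s>0$. An unknown gain rescales $\mathbf x_s$ and $\sigma_s$ together, so (1) includes it.

The signal-to-noise ratio (SNR) of sensor $s$ is $\mathrm{snr}_s=\min_{i\in\mathcal I}x_s(i)^2/\sigma_s^2$. A *profile* is a list $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_S)$ of nonnegative numbers. An MSS *obeys* it if $\mathrm{snr}_s\ge\gamma_s$ for all $s$ after some relabeling of the sensors.

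Let $P^*$ be the infimum over decoders of the worst failure probability among all MSSs obeying $\boldsymbol\gamma$. The decoder may know the profile, but not the labeling. Let $P^*_{\rm cal}$ be the same quantity for a *calibrated* decoder, which knows the labeling and all $\sigma_s$.

Logarithms are natural, and $(x)_j=x(x+1)\cdots(x+j-1)$. Put $d=M-K$. For $n\ge2$ and $\nu=(n-1)/2$, define
$$\kappa_n(v)=(1-v)^{-\nu}\sum_{j\ge0}\frac{(-\nu)_j^2}{(1/2)_j\,j!}\,v^j.\tag{2}$$
For $d\ge1$ and $y=\gamma\gamma'/(1+\gamma+\gamma')$, set
$$k(\gamma,\gamma')=\kappa_{d+1}\Big(\frac y{1+y}\Big)-1,\qquad W=\frac1{2S}\sum_{s,t=1}^Sk(\gamma_s,\gamma_t).\tag{3}$$
In particular,
$$k=\sqrt y\arctan\sqrt y\quad(d=1),\qquad k=3y\quad(d=2).\tag{4}$$

Finally, let $a(\gamma)=(1+\gamma)^{d/2}-1$ and $\bar a=\frac1S\sum_sa(\gamma_s)$. The series in (2) has nonnegative coefficients and converges at $v=1$. Hence $a(y)\le k\le Ca(y)$. For $\gamma\le\gamma'$ we have $\frac13\gamma\min(1,\gamma')\le y\le\gamma\min(1,\gamma')$, and so
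$$c\,a(\gamma)\min(1,\gamma')\le k(\gamma,\gamma')\le C\,a(\gamma)\min(1,\gamma').\tag{5}$$
Unless they are called absolute, the positive constants $c,C$ may depend on $d$ and on the block size $\ell$ introduced below.

## III. GAIN-INVARIANT DECODERS AND EVENTS

Assume $d\ge1$. Take an index set $A$ of size $K-\ell$, where $1\le\ell\le K$, and put $n=d+\ell$. Let $\mathbf Q_s$ be an $n\times M$ matrix, determined by $\mathbf F_{s,A}$, whose rows are orthonormal and orthogonal to the columns of $\mathbf F_{s,A}$. For a set $B$ of size $\ell$ disjoint from $A$, define
$$\mathbf w_s=\mathbf Q_s\mathbf r_s,\qquad\mathbf u_s=\mathbf w_s/\|\mathbf w_s\|,\qquad\mathbf G_s=\mathbf Q_s\mathbf F_{s,B}.$$

Let $P_0$ be the law under which $\mathbf G$ is standard Gaussian and $\mathbf u$ is independent and uniform on the sphere. Write $\mathbb E_0$ for its expectation.

If $A\subset\mathcal I$ and $B\cap\mathcal I=\emptyset$, then $(\mathbf G_s,\mathbf u_s)$ has law $P_0$. If $A\cup B=\mathcal I$, its density with respect to $P_0$ is $\lambda(\mathbf G\boldsymbol\xi,\mathbf u)$, where $\boldsymbol\xi=\mathbf x_{s,B}/\sigma_s$ and
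$$\lambda(\boldsymbol\mu,\mathbf u)=c_ne^{-\|\mathbf P\boldsymbol\mu\|^2/2}\int_0^\infty t^{n-1}e^{-(t-\langle\boldsymbol\mu,\mathbf u\rangle)^2/2}\,dt.\tag{6}$$
Here $\mathbf P=\mathbf I-\mathbf u\mathbf u^{\rm T}$, and $c_n$ is chosen so that $\lambda(\mathbf 0,\mathbf u)=1$.

Let $L_\gamma(\mathbf G,\mathbf u)$ be the average of $\lambda(\mathbf G\boldsymbol\xi,\mathbf u)$ over the sphere $\|\boldsymbol\xi\|^2=\ell\gamma$. Also let
$$H(\mathbf G)=(1+\|\mathbf G\|)^{2n+2}\big(1+\det(\mathbf G^{\rm T}\mathbf G)^{-1/2}\big).$$

**Definition 1:** Given a profile and numbers $b,\varepsilon>0$, set
$$f=\mathbf 1\{H\le b\}\,\frac1S\sum_t(L_{\gamma_t}-1),\qquad T(A,B)=\sum_s\log\big(1+f(\mathbf G_s,\mathbf u_s)\big).$$
A set $\mathcal J$ of size $K$ is *accepted* if $T(\mathcal J\setminus B,B)\ge(1+\varepsilon/2)|B|\log N$ for every nonempty $B\subseteq\mathcal J$. The *likelihood decoder* outputs an accepted set, if there is one.

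**Definition 2:** The *greedy decoder* with weights $\omega_s\ge0$ starts from $A=\emptyset$. In each of $K$ steps, it adds the index $i\notin A$ that maximizes the score $\sum_s\omega_sZ_{s,i}$, where
$$Z_{s,i}=\frac{n\langle\mathbf g,\mathbf u_s\rangle^2-\|\mathbf g\|^2}{\sqrt{n(n-1)}},\qquad\mathbf g=\mathbf Q_s\mathbf F_{s,\{i\}}.$$
It runs in polynomial time. With equal weights, it needs no knowledge of the profile.

The likelihood decoder can fail in two ways: it may reject $\mathcal I$, or it may accept some $\mathcal J\ne\mathcal I$. For such a $\mathcal J$, take $B=\mathcal J\setminus\mathcal I$. Since $\mathbb E_0f=0$, we have $\mathbb Ee^{T}=1$. At most $\binom K\ell N^\ell$ sets $\mathcal J$ have $|B|=\ell$. Markov's inequality and the union bound give
$$\Pr\{\text{failure}\}\le2^KN^{-\varepsilon/2}+\sum_{\emptyset\ne B\subseteq\mathcal I}\Pr\Big\{T(\mathcal I\setminus B,B)<\big(1+\tfrac\varepsilon2\big)|B|\log N\Big\}.\tag{7}$$
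Three lemmas control the last sum.

**Lemma 1:** Let $\theta$ be the first coordinate of a uniform unit vector in $\mathbb R^\ell$. Then
$$k_\ell(\gamma,\gamma'):=\mathbb E_0(L_\gamma-1)(L_{\gamma'}-1)=\mathbb E\,\kappa_n(v\theta^2)-1,\qquad v=\frac{\ell^2\gamma\gamma'}{(1+\ell\gamma)(1+\ell\gamma')}.$$
Thus $k_1=k$, and $k_\ell$ is nonnegative and nondecreasing in each argument.

*Proof:* Let $\mathbf z,\mathbf z'$ be independent standard Gaussian vectors. The vectors $\mathbf G\boldsymbol\xi+\mathbf z$ and $\mathbf G\boldsymbol\xi'+\mathbf z'$ have i.i.d. Gaussian coordinate pairs, with correlation
$$\rho=\langle\boldsymbol\xi,\boldsymbol\xi'\rangle\big/\sqrt{(1+\|\boldsymbol\xi\|^2)(1+\|\boldsymbol\xi'\|^2)}.$$
Integrate their joint density along the rays through $\mathbf u$ and $\mathbf u'$, as in Fisher's calculation for the sample correlation [11]. This gives
$$\mathbb E\,\lambda(\mathbf G\boldsymbol\xi,\mathbf u)\lambda(\mathbf G\boldsymbol\xi',\mathbf u')=(1-\rho^2)^{n/2}\,\mathbb Ee^{\rho\chi\chi'\langle\mathbf u,\mathbf u'\rangle},$$
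where $\chi,\chi'$ are independent chi variables with $n$ degrees of freedom.

Put $\mathbf u'=\mathbf u$ and average over the two spheres. Then $\rho$ has the symmetric law of $\sqrt v\,\theta$, so the exponential may be replaced by $\cosh$. Since $\mathbb E\chi^{2j}=2^j(n/2)_j$, the right side becomes $(1-\rho^2)^{n/2}\,{}_2F_1(\frac n2,\frac n2;\frac12;\rho^2)$. By Euler's transformation, this is $\kappa_n(\rho^2)$. Finally, $\mathbb E_0L_\gamma=1$. ∎

The next lemma shows that, for $d\le2$, a block of $\ell$ indices carries at least $\ell$ times the information of one index. This is why the threshold will not depend on $K$.

**Lemma 2:** There is a constant $C_{K,d}\ge1$ such that $k_\ell\ge\ell k/C_{K,d}$ for all $\ell\le K$. If $d\in\{1,2\}$, one can take $C_{K,d}=1$.

*Proof:* Let $\ell\ge2$, so that $\nu=(d+\ell-1)/2\ge1$. Put
$$Y=\frac v{1-v}=\frac{\ell^2\gamma\gamma'}{1+\ell\gamma+\ell\gamma'}\ge\ell y.$$
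By (2), $\kappa_n(v)\ge(1-v)^{-\nu}(1+2\nu^2v)$. Also $\mathbb E\theta^{2j}=(1/2)_j/(\ell/2)_j$. Hence $k_\ell\ge\sum_{j\ge1}\beta_jv^j$, where
$$\beta_j=\frac{(\nu)_j(1/2)_j}{(\ell/2)_j\,j!}\Big(1+\frac{2\nu^2j}{\nu+j-1}\Big).$$
By Stirling's formula, both $\beta_j$ and $(d/2)_j/j!$ have order $j^{d/2-1}$. Thus $k_\ell\ge c\,a(Y)\ge c'k$, which proves the first claim.

Let $d=1$, so that $\nu=\ell/2$. Since $\nu j\ge\nu+j-1$, we get $\beta_j\ge(\ell+1)(1/2)_j/j!$. Therefore
$$k_\ell\ge(\ell+1)\big(\sqrt{1+\ell y}-1\big)\ge(\ell+1)\sqrt\ell\big(\sqrt{1+y}-1\big)\ge2\ell\big(\sqrt{1+y}-1\big)\ge\ell k.$$
The last step is $\phi\le2\tan(\phi/2)$ with $\phi=\arctan\sqrt y$.

Let $d=2$, so that $\nu=(\ell+1)/2\ge3/2$. With $\tau=(\nu-1)/(2\nu^2+1)\le1/4$,
$$\frac{\beta_{j+1}}{\beta_j}=\frac{j+\frac12}{j+1}\cdot\frac{\nu+j-1}{\nu+j-\frac12}\cdot\frac{j+1+\tau}{j+\tau}\ge\frac{(j+\frac12)^2(j+\frac54)}{(j+1)^2(j+\frac14)}>1.$$
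Thus $\beta_j\ge\beta_1=(\ell+1)(\ell+2)/(2\ell)\ge3$, and $k_\ell\ge3Y\ge\ell k$. ∎

**Lemma 3:** We have $\mathbb EH<\infty$ and, with $d\mathbf u$ the uniform probability measure,
$$|L_\gamma-1|\le CH\,a(\gamma),\qquad\int|L_\gamma-1|\,|L_{\gamma'}-1|\,d\mathbf u\le CH\,k(\gamma,\gamma').$$

*Proof:* The determinant $\det(\mathbf G^{\rm T}\mathbf G)$ is a product of independent chi-squared variables, each with at least two degrees of freedom. Its power $-1/2$ therefore has a finite moment of order $3/2$. Hölder's inequality gives $\mathbb EH<\infty$.

Let $\gamma\le1$. By (6), the second derivatives of $\lambda$ in $\boldsymbol\mu$ are bounded by $C(1+\|\boldsymbol\mu\|)^{n-1}$. The linear Taylor term averages to zero over the sphere. Hence
$$|L_\gamma-1|\le C\gamma(1+\|\mathbf G\|)^{n+1}.\tag{8}$$

Let $\gamma>1$. By (6), $\lambda\le C(1+\|\boldsymbol\mu\|)^{n-1}e^{-\|\mathbf P\boldsymbol\mu\|^2/2}$. Write $\boldsymbol\xi=\sqrt{\ell\gamma}\,\boldsymbol\zeta/\|\boldsymbol\zeta\|$ with $\boldsymbol\zeta$ standard Gaussian. The event $\|\boldsymbol\zeta\|\le1$ is independent of $\boldsymbol\xi$, so
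$$\mathbb E_{\boldsymbol\xi}e^{-\|\mathbf{PG}\boldsymbol\xi\|^2/2}\le C\,\mathbb E_{\boldsymbol\zeta}e^{-\gamma\|\mathbf{PG}\boldsymbol\zeta\|^2/2}=C\det(\mathbf I+\gamma\mathbf G^{\rm T}\mathbf{PG})^{-1/2}.$$
The matrix $\mathbf G^{\rm T}\mathbf{PG}$ differs from $\mathbf G^{\rm T}\mathbf G$ by rank one. By interlacing, the right side is at most $C\gamma^{-(\ell-1)/2}\|\mathbf G\|\det(\mathbf G^{\rm T}\mathbf G)^{-1/2}$. Since $n-\ell=d$,
$$L_\gamma\le C\gamma^{d/2}(1+\|\mathbf G\|)^n\det(\mathbf G^{\rm T}\mathbf G)^{-1/2}.\tag{9}$$

The first bound follows from (8) and (9). For the second, let $\gamma\le\gamma'$. From (8) and $\int L_{\gamma'}\,d\mathbf u=1$,
$$\int|L_{\gamma'}-1|\,d\mathbf u\le C\min(1,\gamma')(1+\|\mathbf G\|)^{n+1}.$$
Multiply this by the bound on $|L_\gamma-1|$ from (8) or (9), and apply (5). ∎

**Proposition 1:** Fix $K$, $d\ge1$ and $\varepsilon>0$. There is $b=b(K,d,\varepsilon)$ with the following property. If $N\to\infty$, $\bar a\to0$ and $W\ge(1+\varepsilon)C_{K,d}\log N$, then the right side of (7) tends to zero, uniformly over all MSSs obeying the profile.

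*Proof:* Fix $B\subseteq\mathcal I$ of size $\ell$, and a small $\delta>0$. Relabel the sensors so that $\gamma_s':=\|\mathbf x_{s,B}\|^2/(\ell\sigma_s^2)\ge\gamma_s$. The function $f$ is invariant under $\mathbf G\mapsto\mathbf{GO}$ for orthogonal $\mathbf O$. We may therefore compute its law at sensor $s$ using the density $L_{\gamma_s'}$. By Lemmas 1 and 2,
$$W':=\frac1{2S}\sum_{s,t}k_\ell(\gamma_s',\gamma_t)\ge(1+\varepsilon)\ell\log N.$$

By Lemmas 2 and 3, we can choose $b$ so that removing the event $H>b$ changes the integral defining $k_\ell$ by at most $\delta k_\ell$, for all arguments and all $\ell\le K$. Write $f_s=f(\mathbf G_s,\mathbf u_s)$. Then
$$\sum_s\mathbb Ef_s=\sum_s\mathbb E_0\big[f\,(L_{\gamma_s'}-1)\big]\ge2(1-\delta)W'.$$
Lemma 3 also gives $\|f\|_\infty\le Cb\bar a\to0$ and
$$\sum_s\mathbb Ef_s^2=S\,\mathbb E_0f^2+\sum_s\mathbb E_0\big[f^2(L_{\gamma_s'}-1)\big]\le2W'+C\|f\|_\infty W'.$$

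Since $\log(1+f)=f-(\frac12+o(1))f^2$, we obtain $\mathbb ET\ge(1-2\delta-o(1))W'$ and $\operatorname{Var}T\le(2+o(1))W'$. By Chebyshev's inequality, $T\ge(1-3\delta)W'$ with probability tending to one. Take $\delta$ with $(1-3\delta)(1+\varepsilon)>1+\varepsilon/2$. ∎

We turn to the greedy decoder. Define
$$m_\ell(\gamma)=\sqrt{(d+\ell)(d+\ell-1)}\;\frac\gamma{1+\ell\gamma}.$$
This is increasing in $\gamma$. It is nondecreasing in $\ell$ when $\gamma\le1/d$.

**Proposition 2:** Let $\mathrm{snr}_s\ge\gamma_s$, $0\le\omega_s\le\omega\le1$, and $\Omega=\sum_s\omega_s^2$. Suppose that $\sum_s\omega_sm_\ell(\gamma_s)\ge\Omega$ for all $\ell\ge\ell_0$. For $0<\delta<1$ and $0<t\le1/(4\omega)$, the probability that a step with $\ell\ge\ell_0$ selects a wrong index is at most
$$KNe^{-\Omega[t(1-\delta)-t^2-C\omega t^3]}+\sum_{\ell=1}^KK^\ell e^{-c\delta^2\ell\Omega},\tag{10}$$
where $c,C$ are absolute.

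*Proof:* Put $\beta=1/\sqrt{n(n-1)}$ and $\alpha=(n-1)\beta$, so that $Z=\alpha\langle\mathbf g,\mathbf u\rangle^2-\beta\|\mathbf{Pg}\|^2$. This quadratic form has trace zero and Frobenius norm one. If $\mathbf g$ is standard Gaussian and independent of $\mathbf u$, then
$$\log\mathbb Ee^{\eta Z}\le\eta^2+C|\eta|^3\qquad(|\eta|\le1/4).\tag{11}$$

Now let $A\subset\mathcal I$ and $B=\mathcal I\setminus A$. The sum $\sum_{i\in B}Z_{s,i}$ is invariant under $\mathbf G\mapsto\mathbf{GO}$. We may thus assume that one column $\mathbf g$ carries all of $\boldsymbol\xi$. The other $\ell-1$ columns are independent of $(\mathbf g,\mathbf w)$ and satisfy (11).

Put $q=\|\boldsymbol\xi\|^2/(1+\|\boldsymbol\xi\|^2)\ge\ell\gamma_s/(1+\ell\gamma_s)$. Gaussian conditioning on $\mathbf w$ gives
$$\mathbf g=\sqrt q\,\chi\mathbf u+\sqrt{1-q}\,\boldsymbol\zeta,\qquad\|\mathbf w\|^2=\frac{\sigma_s^2\chi^2}{1-q},\tag{12}$$
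where $\chi$ is a chi variable with $n$ degrees of freedom, $\boldsymbol\zeta$ is standard Gaussian, and $\chi,\mathbf u,\boldsymbol\zeta$ are independent. For $0\le\eta\le1/4$, integrating over $\boldsymbol\zeta$ and $\chi$ shows that $\mathbb Ee^{-\eta Z}$ equals its value at $q=0$ multiplied by
$$\Big[\frac{1+2\eta\alpha(1-q)}{1+2\eta\alpha}\cdot\frac{1-2\eta\beta}{1-2\eta\beta(1-q)}\Big]^{(n-1)/2}\le e^{-\eta(1-2\eta)q\sqrt{n(n-1)}}.$$
Hence
$$\log\mathbb E\exp\Big(-\eta\sum_{i\in B}Z_{s,i}\Big)\le\ell\big[\eta^2+C\eta^3-\eta(1-2\eta)m_\ell(\gamma_s)\big].$$
Apply this at sensor $s$ with $\eta=c'\delta\omega_s$, for a small absolute $c'$. By the Chernoff bound, the average score over $B$ exceeds $(1-\delta)\Omega$, except with probability $e^{-c\delta^2\ell\Omega}$. A union bound over $B$ gives the second term of (10).

Next, run the decoder with its candidates restricted to $\mathcal I$. The resulting $K$ sets $A$ are independent of the columns outside $\mathcal I$. By (11) with $\eta=t\omega_s$, the first term of (10) bounds the probability that a wrong score reaches $(1-\delta)\Omega$ at one of these sets. Outside the two exceptional events, the restricted and unrestricted runs agree at all steps with $\ell\ge\ell_0$. ∎

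The last two lemmas apply to every decoder. Let $A=\{1,\dots,K-1\}$ and $\mathcal I=A\cup\{j\}$, with $j$ uniform on the other $N-K+1$ indices. Let $x_s(j)=\pm\sigma_s\sqrt{\Gamma_s}$, with independent fair signs and independent bounded random variables $\Gamma_s\ge0$. Here $M$ is arbitrary; if $M<K$, the vectors $\mathbf w_s$ and $\mathbf u_s$ are absent.

**Lemma 4:** Let $p$ be the least error probability for guessing $j$ from all $(\mathbf F_s,\mathbf u_s)$. Let $p'$ be the probability that no relabeling gives $\Gamma_s\ge\gamma_s$ for all $s$. Then $P^*\ge p-p'$. With $\Gamma_s=\gamma_s$ and $\sigma_s=1$, the quantity $P^*_{\rm cal}$ is at least the least error probability based on all $(\mathbf F_s,\mathbf w_s)$.

*Proof:* Draw $\mathbf x_{s,A}\sim\mathcal N(\mathbf 0,R_1^2\mathbf I)$ and $\log\sigma_s\sim\mathcal N(0,R_2^2)$ independently. We can write
$$\mathbf r_s=\mathbf F_{s,A}(\mathbf x_{s,A}+\mathbf h_s)+\mathbf Q_s^{\rm T}\mathbf w_s,$$
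where $\mathbf h_s$ and $\mathbf w_s$ do not involve $\mathbf x_{s,A}$. As $R_1\to\infty$, deleting the shifts $\mathbf h_s$ changes the joint law of $j$ and the data by $o(1)$ in total variation. Also, $\mathrm{snr}_s=\Gamma_s$ with probability tending to one.

Next, $\log\|\mathbf w_s\|=\log\sigma_s+\log\|\mathbf w_s/\sigma_s\|$, and $(j,\mathbf F_s,\mathbf w_s/\sigma_s)$ is independent of $\sigma_s$. As $R_2\to\infty$, the second summand can be deleted in the same way. What remains can be simulated from $(\mathbf F_s,\mathbf u_s)$. Since the worst case is at least the average, $P^*\ge p-p'$. For $P^*_{\rm cal}$, use only the first limit. ∎

**Lemma 5:** Let $K\le N/2$, $N\to\infty$, and fix $\varepsilon>0$. Suppose that, given $j$, the observations have density $\Lambda_j=\prod_s(1+f_{s,j})$ with respect to a law that is a product over the sensors and does not depend on $j$. Write $\mathbb E_0$ for that law and $f_-=\max(-f,0)$. If, for each $j$,
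$$\frac12\sum_s\mathbb E_0\big[f_{s,j}^2+(f_{s,j})_-^3\big]\le(1-\varepsilon)\log N,$$
then the least error probability for guessing $j$ tends to one.

*Proof:* For $f\ge-1$, we have $(1+f)\log(1+f)\le f+\frac12f^2+\frac12f_-^3$ and $(1+f)\log^2(1+f)\le f^2$. Given $j$, the variable $\log\Lambda_j$ therefore has mean at most $(1-\varepsilon)\log N$ and variance at most $2\log N$. By a change of measure, any guess is correct with probability at most
$$\Pr\{\Lambda_j>N^{1-\varepsilon/2}\}+\frac{N^{1-\varepsilon/2}}{N-K+1}.$$
This tends to zero by Chebyshev's inequality. ∎

## IV. MAIN RESULTS

We present three theorems. The first gives the minimum PSM, the second gives the threshold for unequal sensors, and the third gives the cost of missing calibration.

**Theorem 1:** If $M\le K$, then $P^*\ge1-1/(N-K+1)$ for every $S$ and every profile. If $M\ge K+1$, the greedy decoder with equal weights fails with probability at most
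$$3KN\exp\Big(-\frac cS\Big(\sum_s\frac{\gamma_s}{1+\gamma_s}\Big)^2\Big),$$
where $c>0$ is absolute.

*Proof:* For $M\le K$, use Lemma 4 with $\Gamma_s=\gamma_s$. Each $\mathbf u_s$ is either absent or a fair sign independent of $(j,\mathbf F_s)$, so it gives no information about $j$.

For $M>K$, the common value of the weights does not affect the decoder. For the analysis, take it to be $\omega=\frac1S\sum_sm_1(\min(\gamma_s,1/d))$. Then
$$\frac1{\sqrt2\,S}\sum_s\frac{\gamma_s}{1+\gamma_s}\le\omega\le1,$$
and Proposition 2 applies with $\ell_0=1$ and $\Omega=S\omega^2$. Take $\delta=1/2$ and a small absolute $t$. Then (10) is at most $KNe^{-c\Omega}+\sum_\ell(Ke^{-c\Omega})^\ell$. This is at most $3KNe^{-c\Omega}$ whenever the latter is below one. ∎

Thus the PSM of [1] survives without calibration. At a fixed SNR, $O(\log N)$ sensors suffice for every $K$. At $M=K+1$, the sufficient condition in [2] asks for order $K\log(N/K)$ sensors and a known noise variance. The bound in [4] requires $M\ge2\log N$ and contains the fourth power of the ratio between the largest and smallest amplitudes.

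**Theorem 2:** Fix $d\ge1$ and $\varepsilon\in(0,1)$. Let $N\to\infty$, and let $S$ and the profile vary so that $\bar a\to0$.

(a) If $K\le N/2$ and $W\le(1-\varepsilon)\log N$, then $P^*\to1$.

(b) If $K$ is fixed, $d\in\{1,2\}$ and $W\ge(1+\varepsilon)\log N$, then $P^*\to0$. If also $\log S\cdot\log\log S=o(\log N)$, the failure probability tends to zero for a decoder that does not know the profile.

(c) If $K$ is fixed, $d\ge3$ and $W\ge(1+\varepsilon)C_{K,d}\log N$, then $P^*\to0$.

*Proof:* Part (c) and the first claim of (b) follow from Proposition 1 and Lemma 2.

For the second claim of (b), note that $W\le CS\bar a$ by (5). Hence $S\to\infty$. Also $a(\gamma_s)\le S\bar a$, so eventually every $\gamma_s\le(S+1)^2$. Fix a small $\delta>0$ and lower the profile in three steps.

1. Replace entries below $S^{-2}$ by zero. By (5), $W$ falls by $O(1/S)$.
2. Round the other entries down to powers of $1+\delta$. Each $y$ falls by a factor of at most $(1+\delta)^2$. So does $W$, because $k/y$ is nonincreasing in (4).
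3. Round the multiplicity of each positive value down to a number $\lceil(1+\delta)^i\rceil$, and set the surplus entries to zero. Again $W$ falls by a factor of at most $(1+\delta)^2$.

The MSS obeys the lowered profile. For small $\delta$, this profile satisfies the hypotheses of Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$. Up to order, it lies in a family $\mathcal G$ that depends only on $S$ and $\delta$, with $\log|\mathcal G|=O(\log S\cdot\log\log S)$.

Replace $e^T$ in Definition 1 by its average over $\mathcal G$, and use the threshold $(1+\varepsilon/8)|B|\log N$. For a wrong set, the average still has expectation one. For the true set, the statistic loses at most $\log|\mathcal G|=o(\log N)$. This proves (b).

For (a), order the profile so that $\gamma_1\ge\dots\ge\gamma_S$. Fix a small $\delta\in(0,1)$, and choose $h\to\infty$ with $h^2\bar a\to0$. With $U_s$ independent and uniform on $(0,1)$, set
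$$\Gamma_s=\gamma_{\tau_s},\qquad\tau_s=\max\Big\{1,\Big\lceil\frac{SU_s-h}{1+\delta}\Big\rceil\Big\}.$$
The $\Gamma_s$ dominate the profile after relabeling if, for every $i\le S$, at least $i$ of the $\tau_s$ are at most $i$. This count is binomial with mean $\min\{S,h+(1+\delta)i\}$. By the Chernoff bound,
$$p'\le\sum_{i\ge1}e^{-\delta(h+\delta i)/4}\to0.$$

The law $\pi$ of $\Gamma_s$ is dominated by the measure that puts mass $(1+\delta)/S$ on each $\gamma_t$ and an extra mass $h/S$ on $\gamma_1$. Take $\ell=1$ and $f=\int(L_\gamma-1)\,d\pi$. Lemma 1 and (5) give
$$\frac S2\,\mathbb E_0f^2\le(1+\delta)^2W+C(h+h^2)\bar a.$$
Moreover, $a_\pi:=\int a\,d\pi\le(h+2)\bar a\to0$. By Lemma 3, the bound $f_-\le1$, and dominated convergence,
$$\mathbb E_0f_-^3\le\mathbb E\big[\min(1,CHa_\pi)\,CH\big]\;\mathbb E_0f^2=o(1)\,\mathbb E_0f^2.$$
Given $j$, the observations $(\mathbf F_s,\mathbf u_s)$ have density $\prod_s\big(1+f(\mathbf Q_s\mathbf F_{s,\{j\}},\mathbf u_s)\big)$ with respect to the law with independent uniform $\mathbf u_s$. For small $\delta$, Lemma 5 applies with $\varepsilon/2$, so $p\to1$. Lemma 4 completes the proof. ∎

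For $d\le2$ we have $a(\gamma)\le\gamma$, so the assumption $\bar a\to0$ holds whenever the average guaranteed SNR tends to zero.

As an example, let $S_0$ sensors have guarantee $\gamma\to\infty$, and let the others have none. Assume $S_0\gamma^{d/2}=o(S)$. For fixed $K$, the thresholds are
$$\frac\pi{4\sqrt2}\,\frac{S_0^2\sqrt\gamma}S\sim\log N\quad(M=K+1),\qquad\frac34\,\frac{S_0^2\gamma}S\sim\log N\quad(M=K+2).$$
A calibrated decoder would simply discard the useless sensors. Without calibration, enough of them make recovery impossible for every decoder. One more measurement per sensor multiplies the number that can be tolerated by a factor of order $\sqrt\gamma$.

**Theorem 3:** Fix $d\ge1$ and $\varepsilon\in(0,1)$. Let $N\to\infty$, $\log K=o(\log N)$ and $\max_s\gamma_s\to0$. Define
$$W_0=\frac{d(d+1)}{4S}\Big(\sum_s\gamma_s\Big)^2,\qquad W_{\rm cal}=\frac{(d+1)(d+2)}4\sum_s\gamma_s^2.$$
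If $W_0\le(1-\varepsilon)\log N$, then $P^*\to1$. If $W_0\ge(1+\varepsilon)\log N$, the failure probability of the greedy decoder with equal weights tends to zero. Likewise, $P^*_{\rm cal}\to1$ if $W_{\rm cal}\le(1-\varepsilon)\log N$, and $P^*_{\rm cal}\to0$ if $W_{\rm cal}\ge(1+\varepsilon)\log N$.

*Proof:* By (2), $\kappa_{d+1}(v)=1+\frac12d(d+1)v+O(v^2)$. Hence $W=(1+o(1))W_0$, and Theorem 2(a) gives the first claim.

With the weights in the proof of Theorem 1, we have $\omega\to0$ and $\Omega=(4+o(1))W_0$. Take $t=1/2$ in (10). Its first term is $KNe^{-(1-2\delta-o(1))W_0}$, which vanishes for small $\delta$. Its second term vanishes because $\log K=o(\log N)$. This proves the second claim.

For the calibrated claims, normalize $\sigma_s=1$ and put $n=d+1$. For the converse, use Lemma 4 with $\mathbf w=\pm\sqrt\gamma\,\mathbf g+\mathbf z$, and put $q=\gamma/(1+\gamma)$. With respect to the product of its marginals, $(\mathbf g,\mathbf w)$ has density
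$$1+f=(1+\gamma)^{n/2}\cosh\big(\sqrt\gamma\langle\mathbf g,\mathbf w\rangle\big)\,e^{-\gamma\|\mathbf g\|^2/2-q\|\mathbf w\|^2/2}.$$
Thus $f_-\le\gamma(\|\mathbf g\|^2+\|\mathbf w\|^2)/2$, and $\mathbb E_0f_-^3=O(\gamma^3)$. A Gaussian integral gives
$$\mathbb E_0f^2=\tfrac12\big[(1-q)^{-n}+(1+q)^{-n}\big]-1=\tfrac12n(n+1)\gamma^2+O(\gamma^3).$$
Lemma 5 now gives the converse.

For achievability, run the first $K-1$ greedy steps with $\omega_s=m_2(\gamma_s)$. Proposition 2 applies with $\ell_0=2$ and $\Omega=(4+o(1))W_{\rm cal}$. As above, these steps are correct with probability tending to one.

For the last step, let $V=\min(\|\mathbf w\|^2,b)$ with $b$ a large constant, and set
$$Z'=V\big(\langle\mathbf g,\mathbf u\rangle^2-1\big)-\big(\|\mathbf g\|^2-n\big).$$
Select the index that maximizes $\sum_s(\frac12\gamma_sZ_s'-\psi_s)$. Here $\psi_s$ is $\log\mathbb Ee^{\gamma_sZ'/2}$, computed with $\mathbf w_s$ fixed and $\mathbf g$ an independent standard Gaussian vector. Thus
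$$\psi_s=\tfrac14\gamma_s^2\big[(V-1)^2+n-1\big]+O(\gamma_s^3).$$
There are $K$ possible sets $A\subset\mathcal I$. By Markov's inequality, some wrong score reaches $(1-5\delta)W_{\rm cal}$ with probability at most $KNe^{-(1-5\delta)W_{\rm cal}}$. This vanishes for small $\delta$.

For the true index, (12) holds with some $q\ge\gamma_s/(1+\gamma_s)$. The mean of the $s$th summand is
$$\tfrac12\gamma_sq\,e_1(q)-\tfrac14\gamma_s^2e_2(q)+O(\gamma_s^3),$$
where $e_1(q)=\mathbb E[V(\chi^2-1)]$ and $e_2(q)=\mathbb E(V-1)^2+n-1$. Both functions are continuous on $[0,1]$. Since $V$ is nondecreasing in $\chi$, we have $e_1(q)\ge(n-1)\mathbb EV>0$. Both $e_1(0)$ and $e_2(0)$ tend to $n(n+1)$ as $b\to\infty$.

Choose $b$ and $q_0>0$ so that both functions are within a factor $1\pm\delta$ of $n(n+1)$ on $[0,q_0]$. For $q\le q_0$, the mean is eventually at least $(1-4\delta)n(n+1)\gamma_s^2/4$. For $q>q_0$, it is at least a positive constant times $\gamma_s$, which is eventually larger still.

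Each summand is bounded in absolute value by a constant times $\gamma_s(1+\|\mathbf g\|^2)$. By Bernstein's inequality, the true score exceeds $(1-5\delta)W_{\rm cal}$ except with probability $e^{-c'W_{\rm cal}}$, where $c'>0$ does not depend on $N$. A union bound over the $K$ sets $A$ completes the proof. ∎

For equal guarantees $\gamma_s=\gamma\to0$, the critical numbers of sensors are
$$S^*\sim\frac{4\log N}{d(d+1)\gamma^2},\qquad S^*_{\rm cal}\sim\frac{4\log N}{(d+1)(d+2)\gamma^2}.$$
An uncalibrated MSS with $M+1$ measurements per sensor therefore needs asymptotically as many sensors as a calibrated one with $M$. At $M=K+1$, missing calibration triples the number of sensors. Theorem 2 of [1] gives a sufficient number of sensors as the noise grows. The formulas above give the exact asymptotic requirement in this regime, over all decoders.

## V. CONCLUSIONS AND FUTURE WORKS

We studied an MSS whose sensors have unknown gains and noise variances. First, the minimum PSM is $K+1$. Second, for fixed $K$ and a network that is weak on average, the pairwise sum $W$ determines when recovery is possible. It does so exactly for $M=K+1$ and $M=K+2$, and up to a constant factor for larger fixed $M$. Third, for equally weak sensors, calibration is worth exactly one measurement per sensor.

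Several questions remain open. For $M\ge K+3$ with strong sensors present, we have not determined the exact constant. The pointwise inequality $k_\ell\ge\ell k$ fails there, since $k_2/k\to(d+2)/d$ as $\gamma\to0$ and $\gamma'\to\infty$. A version summed over the profile would suffice. It would also be useful to extend Theorem 2(b) to growing $K$, and to decide whether its threshold can be reached without searching over all candidate supports.
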